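\documentclass[12pt]{article}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\renewcommand{\hat}{\widehat}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf A sharp efficiency bound for general models, attained by divide-and-conquer and empirical likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
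\maketitle

\begin{abstract}
Ma, Wang and Zhou cut a massive sample into blocks and apply empirical likelihood to the block estimates, assuming a Bahadur representation. We determine when inference of this kind is possible and how precise it can be. For any dominated model and any locally bounded parameter, we define a variance bound through the total variation distance between mixtures. No estimator with a locally uniform root-$n$ limit law can beat this bound. Conversely, every continuous covariance function that respects the bound is attained by an average of block estimates, and Wilks' theorem holds for these estimates. The classical information bound has no such converse. We assume no differentiability, convexity or local asymptotic normality. We also compute the new bound in a conditional independence model, where it is a step function of the smoothness and can exceed the information bound by an arbitrarily large factor.
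\end{abstract}

\begin{quote}
\noindent{\sl Keywords}: Divide-and-conquer; empirical likelihood; regular estimator; semiparametric efficiency.
\end{quote}

\begin{quote}
\noindent{\sl MSC2020 subject classifications}: Primary 62G20; secondary 62G05, 62G15.
\end{quote}

\section{Introduction}

When a data set is very large, measuring the error of an estimate can cost much more than computing it. \cite{Kleiner2014} and \cite{Sengupta2016} lowered this cost by resampling within small subsets. \cite{Ma2020} avoided resampling by joining divide-and-conquer (DAC) with the empirical likelihood (EL) of \cite{Owen1990}. They compute one estimate on each of $K$ disjoint blocks and treat the results as a new sample. Given a Bahadur representation with a small enough remainder, they show that the average is asymptotically normal and that the EL statistic is asymptotically chi-square. For a fixed number of blocks, \cite{He2024} studied the best way to turn such estimates into an interval.

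These results take a well-behaved estimator as their input. Two questions remain. For which problems do suitable block estimates exist? When they exist, could some other method give more precise inference?

Classical efficiency theory answers only in part. The convolution theorem \citep{Hajek1970,BKRW1993} gives a lower bound on the variance, computed from smooth one-dimensional submodels, and \cite{vdV1991} showed that regular estimation essentially forces differentiability along these submodels. However, \cite{Ritov1990} found problems in which the information bound is finite and no root-$n$ consistent estimator exists. \cite{Robins1997} called for an asymptotic theory that reflects such failures. \cite{Klaassen1987} characterized attainability of the information bound by the existence of suitable estimators of the influence function. That criterion does not give the best variance when the information bound is out of reach.

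Another approach is based on testing between mixtures \citep{LeCam1973}. \cite{Donoho1991} showed how such tests govern minimax rates, and \cite{Polyanskiy2019} used duality to obtain the risk up to constant factors for linear functionals on convex classes. Mixtures also give the rates for particular nonlinear functionals \citep{Birge1995,Robins2009}. To our knowledge, no earlier bound gives the exact attainable variance for a general parameter in a general model.

In this paper we give such a bound, and we show that DAC with EL attains it. The bound measures how far the parameter can be moved between two mixtures that are close in total variation. It is locally bounded exactly when some estimator has a locally uniform root-$n$ limit law. It also determines exactly which normal limits are possible. Hence, with suitable block estimates, the scheme of \cite{Ma2020} works whenever regular root-$n$ inference is possible at all, and it loses no efficiency. The main step is a variance inequality. The minimax theorem supplies a test on each block, but averaging these tests can lose a factor $\pi/2$ in variance. We show that splitting each block again, at many different sizes, recovers this factor under every distribution.

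Section \ref{sec2} defines the bound, states the two main theorems and describes the procedure. Section \ref{sec3} computes the bound in a model where the information bound cannot be attained. The Appendix contains the proofs.

\section{Methodology}\label{sec2}

Let $X_1,\dots,X_n$ be independent observations in $\R^q$ with a common law in a model $\cP$, and let $\theta:\cP\to\R^p$ be the parameter. Estimators may be randomized. We write $P_n\to P$ for weak convergence within $\cP$. It is induced by a metric
\[
\rho(P,Q)=\sum_{j\ge1}2^{-j}\,|\E_P\psi_j-\E_Q\psi_j|
\]
with suitable continuous $\psi_j:\R^q\to[0,1]$. Put $B(P,r)=\{Q\in\cP:\rho(P,Q)<r\}$. On a model that is compact in total variation, such as a H\"older ball of densities on a cube, weak convergence and convergence in total variation agree. The following is our only standing condition.

\begin{assumption}\label{ass1}
The model $\cP$ is dominated by a $\sigma$-finite measure, and $\theta$ is bounded on some neighborhood of each $P\in\cP$.
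\end{assumption}

In a \emph{DAC procedure}, a pilot part of the sample selects integers $K,m$ and an estimation rule. The rule is applied independently to $K$ disjoint blocks of $m$ further observations, giving $\hat\theta_{1m},\dots,\hat\theta_{Km}$. Following \cite{Ma2020}, set
\[
\widetilde\theta_n=\frac1K\sum_{k=1}^K\hat\theta_{km},\qquad
\cR(\vartheta)=\sup\Big\{\prod_{k=1}^KK\omega_k:\ \omega_k\ge0,\ \sum_{k}\omega_k=1,\ \sum_{k}\omega_k\hat\theta_{km}=\vartheta\Big\},
\]
with $\cR(\vartheta)=0$ if no such weights exist.

We call an estimator $T_n$ \emph{uniformly regular at $P$, with limit $L$}, if
\begin{equation}\label{reg}
\sqrt n\{T_n-\theta(P_n)\}\dto L\quad\text{under $P_n$, for every sequence }P_n\to P.
\end{equation}
On a compact model, \eqref{reg} at every $P$ amounts to uniform convergence to a limit that is continuous in $P$; compare \cite{BKRW1993}. This is stronger than regularity along fixed smooth paths. It is the kind of convergence that makes coverage hold uniformly. The law $L$ is arbitrary: it need not be normal, centered or have moments.

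We now define the bound. Fix $P\in\cP$ and a unit vector $a\in\R^p$. A \emph{prior} is a finitely supported probability measure $\nu$ on $\cP$. Its mixture is $M^n_\nu=\int Q^{\otimes n}\,d\nu(Q)$, and $\TV(M,M')=\sup_E|M(E)-M'(E)|$. For $t\in\R$ and $w>0$, put
\begin{equation}\label{gain}
u(Q)=\sqrt n\{a^\top\theta(Q)-t\},\qquad
G=\int\min(u,w)\,d\nu_1-\int\max(u,-w)\,d\nu_0 .
\end{equation}
If both priors live on $\{|u|\le w\}$, then $G$ is simply $\sqrt n$ times the difference between the prior means of $a^\top\theta$. For $s>0$ define
\begin{align*}
\Delta_n(s,w,r)&=\sup\big\{G-\sqrt{2\pi}\,s\,\TV(M^n_{\nu_0},M^n_{\nu_1}):\ t\in\R,\ \nu_0,\nu_1\text{ priors on }B(P,r)\big\},\\
\Delta(s,w)&=\lim_{r\downarrow0}\ \limsup_{n\to\infty}\Delta_n(s,w,r).
\end{align*}
These numbers lie in $[0,2w]$ and do not increase with $s$. The bound is
\begin{equation}\label{sigma}
\sigma(P,a)=\inf\{s>0:\ \Delta(s,w)=o(w)\text{ as }w\downarrow0\},\qquad \inf\emptyset=\infty .
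\end{equation}
For $p=1$ we write $\sigma(P)$. The factor $\sqrt{2\pi}$ appears because $N(0,s^2)$ and $N(x,s^2)$ are at total variation distance about $|x|/(\sqrt{2\pi}s)$ for small $x$. Below, $\phi$ and $\Phi$ are the standard normal density and distribution function.

\begin{theorem}\label{thm1}
Suppose that some estimator is uniformly regular at $P$ with limit $L$. Let $F$ be the distribution function of $a^\top\xi$, where $\xi\sim L$. Then $\sigma(P,a)<\infty$ and
\begin{equation}\label{spread}
F^{-1}(y)-F^{-1}(x)\ \ge\ \sigma(P,a)\{\Phi^{-1}(y)-\Phi^{-1}(x)\},\qquad 0<x<y<1 .
\end{equation}
\end{theorem}

The ordering \eqref{spread} is the one in Klaassen's spread inequality, which is derived from a score function \citep[see][]{Klaassen2023}. Here no score function need exist. With $\sigma=\sigma(P,a)$, it follows from \eqref{spread} that $\Var(a^\top\xi)\ge\sigma^2$ and that
\begin{equation}\label{conc}
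\Pr(|a^\top\xi-b|\le x)\le 2\Phi(x/\sigma)-1\qquad\text{for all }b\in\R,\ x>0 .
\end{equation}
So $N(0,\sigma^2)$ is at least as good as the law of $a^\top\xi$ for every symmetric bowl-shaped loss. Our main result is the converse.

\begin{theorem}\label{thm2}
Let Assumption \ref{ass1} hold. Let $\cP_0\subset\cP$, and let $V$ map $\cP_0$ to the nonnegative definite $p\times p$ matrices. The following are equivalent.
\begin{enumerate}
\item[(a)] $V$ is continuous, and $a^\top V(P)a\ge\sigma^2(P,a)$ for all $P\in\cP_0$ and all unit vectors $a$.
\item[(b)] Some estimator is uniformly regular at every $P\in\cP_0$, with limit $N(0,V(P))$.
\item[(c)] There is a DAC procedure such that, under every sequence $P_n\to P\in\cP_0$ with $P_n\in\cP$,
\[
\sqrt n\{\widetilde\theta_n-\theta(P_n)\}\dto N(0,V(P)),\qquad -2\log\cR(\theta(P_n))\dto\chi^2_p .
\]
\end{enumerate}
The procedure in (c) can be chosen so that, whenever $V(P)$ is nonsingular and $\vartheta_n=\theta(P_n)+O(n^{-1/2})$ is nonrandom,
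\begin{equation}\label{quad}
-2\log\cR(\vartheta_n)=n(\widetilde\theta_n-\vartheta_n)^\top V(P)^{-1}(\widetilde\theta_n-\vartheta_n)+o_p(1).
\end{equation}
\end{theorem}

Let $p=1$. The choice $\cP_0=\{P\}$ shows that $\sigma^2(P)$ is attained at any point where it is finite. If $\sigma$ is finite and continuous, one procedure attains it at all points at once. By \eqref{quad}, EL then agrees locally with the Wald test based on an efficient estimator. The two theorems also settle the question of existence.

\begin{corollary}\label{cor1}
Under Assumption \ref{ass1}, the following are equivalent.
\begin{enumerate}
\item[(i)] Some estimator is uniformly regular at every $P\in\cP$, with arbitrary limit laws.
\item[(ii)] The function $P\mapsto\sup_{\|a\|=1}\sigma(P,a)$ is locally bounded.
\item[(iii)] Statement (c) of Theorem \ref{thm2} holds with $\cP_0=\cP$ for some $V$.
\end{enumerate}
\end{corollary}

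We now describe the procedure for $p=1$. First, the pilot sample locates a small ball containing the true law and gives a rough estimate $t$ of $\theta$. Next, take $s$ slightly above the bound and put $m_j=m/4^j$ for $j=1,\dots,J$. The minimax theorem gives a test $g_j\in[0,1]$ based on $m_j$ observations, and a constant $\gamma_j$, such that $\sqrt{2\pi}s\,g_j-\gamma_j$ has mean close to $\sqrt{m_j}(\theta-t)$ throughout the ball, as long as $\theta$ is near $t$. Cut a block into $4^j$ pieces, average $g_j$ over the pieces, and average again over all orderings of the block. Call the result $U_j$. The block estimate is essentially
\[
t+\frac1J\sum_{j=1}^J\frac{\sqrt{2\pi}\,s\,U_j-\gamma_j}{\sqrt{m_j}} .
\]
By Lemma \ref{lem1} in the Appendix, its variance is at most $\{s+O(J^{-1/2})\}^2/m$, whatever the tests are.

\begin{remark}
A test can have variance $1/4$, so plain averaging only guarantees the variance $\pi s^2/(2m)$. For tests in which no observation has much influence, the linear part has variance at most about $1/(2\pi)$. This is the idea of the ``$2/\pi$ theorem'' of \cite{Khot2007}. We have no such control of the minimax tests, and the claim fails without it. For instance, consider the indicator that one of $k$ observations hits a set of probability $(\log2)/k$. Its linear part has limiting variance $(\log2)/4>1/(2\pi)$. Averaging over many sizes removes this obstacle. Combinations of several subsample sizes have been used before to cancel bias; see the review in \cite{Koltchinskii2023}. Here they reduce variance.
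\end{remark}

\begin{remark}
Let $p=1$. Take a path $P_x$ through $P$ that is differentiable in quadratic mean with score $h$, and along which $\theta$ has derivative $\dot\theta>0$. Point priors at $P$ and $P_{w/(\dot\theta\sqrt n)}$ give $\Delta(s,w)\ge w(1-s\|h\|_2/\dot\theta)$. Hence $\sigma^2(P)$ is at least the information bound $\sup\dot\theta^2/\|h\|_2^2$. By Theorem \ref{thm2}, a finite and continuous information bound is attained by a uniformly regular estimator if and only if it equals $\sigma^2$.
\end{remark}

\begin{remark}
Theorem \ref{thm2} is an existence theorem. The tests depend on the model, and we make no claim about their computing cost or about rates of convergence. For $p>1$ we do not claim that $\sigma^2(P,a)$ is always a quadratic form in $a$. Statement (a) describes the attainable covariances in either case.
\end{remark}

\section{A conditional independence model}\label{sec3}

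This section shows that \eqref{sigma} can be computed, and that it can be finite and yet larger than the information bound. Let $X=(Z,Y_1,\dots,Y_D)$, with $Z$ uniform on $[0,1]^d$. Given $Z=z$, the responses $Y_i\in\{-1,1\}$ are independent with means $\mu_i(z)$. For fixed $\alpha_i\in(0,1]$, the model consists of all such laws with
\[
\sup_z|\mu_i(z)|\le\frac12,\qquad \sup_{z\ne z'}\frac{|\mu_i(z)-\mu_i(z')|}{\|z-z'\|^{\alpha_i}}\le1,\qquad i=1,\dots,D .
\]
Call $P$ \emph{interior} if all these inequalities are strict. The parameter is $\theta=\E f(Y)$ for a given real function $f$, for example the probability of one response pattern. Extend $f$ to a multilinear polynomial, and let $f_S(z)$ be its mixed derivative in the variables of $S\subset\{1,\dots,D\}$ at $\mu(z)$. This gives the orthogonal expansion
\[
f(Y)=\sum_Sf_S(Z)\prod_{i\in S}\{Y_i-\mu_i(Z)\}.
\]
For $S\neq\emptyset$, the term indexed by $S$ has variance
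\[
v_S=\int f_S^2\prod_{i\in S}(1-\mu_i^2)\,dz .
\]
At an interior point, the tangent space is the closed span of the functions $b(Z)\{Y_i-\mu_i(Z)\}$. So the information bound is $\sum_{|S|=1}v_S$, for all values of the $\alpha_i$.

\begin{theorem}\label{thm3}
Let $\cS$ consist of all singletons and all nonempty sets $S$ with $\sum_{i\in S}\alpha_i\le d/2$. At every interior $P$,
\[
\sigma^2(P)=\sum_{S\in\cS}v_S .
\]
\end{theorem}

Thus conditional independence removes the variance of an interaction exactly when the total smoothness of its factors exceeds $d/2$. The remaining interactions can be imitated by oscillations of the $\mu_i$ that are too fine to detect.

\begin{example}\label{ex1}
Take $d=1$, $D=4$, $f(Y)=Y_1Y_2Y_3Y_4$, a common exponent $\alpha$, and $\mu_i\equiv\mu$. Then $v_S=\mu^{8-2|S|}(1-\mu^2)^{|S|}$. Table \ref{table1} evaluates both bounds at $\mu=0.4$. For $\alpha\le1/4$, their ratio tends to infinity as $\mu\to0$, although the sample mean of $f(Y)$ is uniformly regular in every case.
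\end{example}

\begin{table}[ht]
\centering
\caption{The two bounds in Example \ref{ex1}, computed from the formulas.}\label{table1}
\begin{tabular}{lcccc}
\toprule
Smoothness $\alpha$ & $(0,1/8]$ & $(1/8,1/6]$ & $(1/6,1/4]$ & $(1/4,1]$\\
\midrule
Information bound & 0.014 & 0.014 & 0.014 & 0.014\\
Best attainable variance & 0.999 & 0.501 & 0.122 & 0.014\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

Write $c_s=\sqrt{2\pi}\,s$ and $\cI(x)=\phi(\Phi^{-1}(x))$, with $\cI(0)=\cI(1)=0$. The function $\cI$ is continuous and at most $1/\sqrt{2\pi}$. Both main theorems rest on the following lemma.

\begin{lemma}\label{lem1}
Let $m$ be a multiple of $4^J$ and $m_j=m/4^j$. For $j=1,\dots,J$, let $g_j$ be a measurable $[0,1]$-valued function of $m_j$ observations. Let $U_j$ be its average over all ordered $m_j$-tuples of distinct members of an i.i.d.\ sample $X_1,\dots,X_m$. Then $H=J^{-1}\sum_{j=1}^J2^jU_j$ satisfies $0\le H\le2^J$ and
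\[
\sqrt{\Var H}\le\max_j\cI(\E g_j)+\frac2{\sqrt J}.
\]
\end{lemma}

\begin{proof}
The range of $H$ is clear. Symmetrizing $g_j$ changes neither $U_j$ nor $\E g_j$, so we assume that $g_j$ is symmetric. Put $\kappa=\max_j\cI(\E g_j)$ and
\[
\eta_j(x)=\sqrt{m_j}\{\E(g_j\mid X_1=x)-\E g_j\}.
\]
Then $|\eta_j|\le\sqrt{m_j}$ and $\|\eta_j\|_2^2\le\Var g_j\le1/4$. Passing from $g_j$ to $U_j$ multiplies the variance of the degree-$k$ Hoeffding component by $\binom{m_j}k/\binom mk\le4^{-jk}$ \citep{Hoeffding1948}. Hence
\[
2^j(U_j-\E U_j)=\frac1{\sqrt m}\sum_{i=1}^m\eta_j(X_i)+R_j,\qquad\|R_j\|_2\le2^{-j-1}.
\]
With $W_j=\eta_j+\dots+\eta_J$ and $W_{J+1}=0$, this gives
\begin{equation}\label{A1}
\sqrt{\Var H}\le\frac{\|W_1\|_2}J+\frac1{2J}.
\end{equation}

Let $Z_j=m_j^{-1/2}\sum_{i\le m_j}W_{j+1}(X_i)$. By symmetry, $\E\{\eta_j(X_1)W_{j+1}(X_1)\}=\E(g_jZ_j)$. We use the mean central limit theorem \citep{Goldstein2010}: if $W$ is centered, the normalized sum of $k$ independent copies of $W$ is within Wasserstein-1 distance $\E|W|^3/(\sqrt k\,\E W^2)$ of $N(0,\E W^2)$. Here
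\[
|W_{j+1}|\le\sum_{i>j}\sqrt{m_i}\le\sqrt{m_j}.
\]
So, on an extended probability space, there is $Z_j^*\sim N(0,\|W_{j+1}\|_2^2)$ with $\E|Z_j-Z_j^*|\le1$. Among $[0,1]$-valued variables $g$ with a given mean, $\E(gZ_j^*)$ is largest for the indicator of an upper tail of $Z_j^*$. Therefore
\[
\E(g_jZ_j)\le\cI(\E g_j)\|W_{j+1}\|_2+1,
\qquad\text{and so}\qquad
\|W_j\|_2^2\le(\|W_{j+1}\|_2+\kappa)^2+\frac94 .
\]
Induction on $i$ gives $\|W_{J+1-i}\|_2\le\kappa i+\frac32\sqrt i$. Take $i=J$ and use \eqref{A1}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm1}.}
Replacing $\theta,T_n,\xi$ by their inner products with $a$, we may take $p=1$. Fix $\tau>0$ and $x_0\in\R$, and put
\[
h(y)=\Phi\{(y-x_0)/\tau\},\qquad\beta(x)=\E h(\xi+x).
\]
The function $\beta$ is smooth and $\beta'>0$. We shall prove
\begin{equation}\label{A2}
\sigma(P)\le\cI(\beta(0))/\beta'(0).
\end{equation}
Take any $s$ above the right side. Choose $J$ and $s_1$ with $\{\cI(\beta(0))+2/\sqrt J\}/\beta'(0)<s_1<s$.

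\emph{Step 1: a test built from blocks.}
Fix $K\ge2$, and let $m$ be the largest multiple of $4^J$ with $Km\le n$. For $t\in\R$ let $g_j=h(\sqrt{m_j}(T_{m_j}-t))$, averaged over any randomization in $T_{m_j}$. The translates of $h$ are uniformly bounded and uniformly Lipschitz. Hence \eqref{reg} gives, with $u=u(Q)$ as in \eqref{gain},
\begin{equation}\label{A3}
\lim_{r\downarrow0}\limsup_{n\to\infty}\sup_{t\in\R,\,Q\in B(P,r)}\ \max_j\big|\E_Qg_j-\beta(2^{-j}u\sqrt{m/n})\big|=0 .
\end{equation}
On the $k$th of $K$ disjoint blocks of size $m$, compute
\[
\zeta_k=\frac1{J\beta'(0)}\sum_{j=1}^J2^j\{U_j-\beta(0)\}.
\]
These variables are i.i.d.\ and bounded by $2^J/\beta'(0)$. Let $Z=K^{-1/2}\sum_k\zeta_k$, and let $\hat v$ be the smaller of $s_1^2$ and their sample variance. Define
\[
g=\Phi\big(Z/\sqrt{s^2-\hat v}\big),\qquad
e_K=\lim_{r\downarrow0}\limsup_{n\to\infty}\sup_{t\in\R,\,Q\in B(P,r)}|\E_Qg-\Phi(u/s)| .
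\]

\emph{Step 2: $e_K\to0$.}
For each $K$, choose $n,t,Q$ such that $|\E_Qg-\Phi(u/s)|\ge e_K-1/K$, the differences in \eqref{A3} are at most $1/K$, and $Km/n\ge1-1/K$. It is enough to consider subsequences along which $u\to u_0\in[-\infty,\infty]$ and $\Var_Q\zeta_1\to v<\infty$. We have
\[
\E_QZ=\frac{\sqrt K}{J\beta'(0)}\sum_{j=1}^J2^j\big\{\beta(2^{-j}u\sqrt{m/n})-\beta(0)\big\}+o(1).
\]
If $u_0$ is finite, then $\E_QZ\to u_0$ and $\E_Qg_j\to\beta(0)$. Lemma \ref{lem1} gives $v<s_1^2$. Since the $\zeta_k$ are bounded, $Z\dto N(u_0,v)$ and $\hat v\to v$ in probability. Thus $\E_Qg\to\Phi(u_0/s)$. If $u_0=\pm\infty$, monotonicity of $\beta$ gives $\E_QZ\to\pm\infty$. The variance of $Z$ is bounded, so again $\E_Qg\to\Phi(u_0/s)$. Hence $e_K\to0$.

\emph{Step 3: proof of \eqref{A2}.}
Let $\Psi(u)=c_s\{\Phi(u/s)-1/2\}=\int_0^ue^{-y^2/(2s^2)}dy$. For all real $u$,
\[
\min(u,w)-\frac{w^3}{6s^2}\le\Psi(u)\le\max(u,-w)+\frac{w^3}{6s^2}.
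\]
Also $\int\E_Qg\,d(\nu_1-\nu_0)(Q)\le\TV(M^n_{\nu_0},M^n_{\nu_1})$. It follows that $\Delta(s,w)\le w^3/(3s^2)+2c_se_K$ for every $K$. Letting $K\to\infty$ gives $\Delta(s,w)=o(w)$, which proves \eqref{A2}. In particular $\sigma(P)<\infty$.

\emph{Step 4: the quantiles.}
Let $F_\tau$ be the distribution function of $\xi$ plus an independent $N(0,\tau^2)$ variable. Then $\beta(0)=1-F_\tau(x_0)$ and $\beta'(0)=F_\tau'(x_0)$. Since $x_0$ is arbitrary and $\cI(1-x)=\cI(x)$, \eqref{A2} says that $\sigma(P)(\Phi^{-1}\circ F_\tau)'\le1$. Integration gives \eqref{spread} for $F_\tau$. Letting $\tau\downarrow0$ gives \eqref{spread} at continuity points of $F^{-1}$, and left continuity extends it to all points. \qed

\medskip
Three more lemmas are used for Theorem \ref{thm2}. The first is a form of the duality between tests and convex hulls \citep{LeCam1973}. The second adapts the binary search of \cite{Donoho1991}. The third is the usual EL expansion \citep{Owen1990}.

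\begin{lemma}\label{lem2}
Under Assumption \ref{ass1}, for all $n,t,s,w,r$ there are a measurable $[0,1]$-valued function $g$ of $n$ observations and a real $\gamma$ such that
\[
\min\{u(Q),w\}-\Delta_n(s,w,r)\ \le\ c_s\E_Qg-\gamma\ \le\ \max\{u(Q),-w\},\qquad Q\in B(P,r).
\]
\end{lemma}

\begin{proof}
The $[0,1]$-valued functions form a convex, weak-star compact subset of $L^\infty$ of the product dominating measure. The expression $G-c_s\int\E_Qg\,d(\nu_1-\nu_0)(Q)$ is affine and weak-star continuous in $g$, and affine in $(\nu_0,\nu_1)$. Its minimum over $g$ is $G-c_s\TV(M^n_{\nu_0},M^n_{\nu_1})\le\Delta_n(s,w,r)$. By the minimax theorem \citep{Fan1953}, one $g$ achieves this upper bound for all pairs of priors. Taking point priors gives
\[
[\min\{u(Q_1),w\}-c_s\E_{Q_1}g]+[c_s\E_{Q_0}g-\max\{u(Q_0),-w\}]\le\Delta_n(s,w,r)
\]
for all $Q_0,Q_1\in B(P,r)$. Let $\gamma$ be the supremum of the second bracket.
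\end{proof}

\begin{lemma}\label{lem3}
Let Assumption \ref{ass1} hold. For $s,\epsilon>0$ there is $\Lambda=\Lambda(s,\epsilon)\ge1$ with the following property. Suppose that $w\le1$, that $\theta$ is bounded on $B(P,r)$, and that $\Delta_k(s,w,r)\le w$ for all $k\ge k_0$. Then for all large $m$ there is a finitely-valued estimator $\hat t$, using at most $\Lambda m/w^2$ observations, such that
\[
\sup_{Q\in B(P,r)}{\Pr}_Q\big(\sqrt m\,|\hat t-a^\top\theta(Q)|>w\big)\le\epsilon .
\]
\end{lemma}

\begin{proof}
Put $\ell_i=(4/3)^iw/\sqrt m$. Start with an interval of length $\ell_{i_0}$ that contains all values of $a^\top\theta$ on the ball, where $i_0=O(\log m)$. For $i=i_0,\dots,1$, shorten the current interval from $\ell_i$ to $\ell_{i-1}$ as follows.

Let $t$ be its midpoint and $k_i=\max\{k_0,\lceil16(9/16)^im\rceil\}$, so that $\sqrt{k_i}\,\ell_i/4\ge w$. Take $g,\gamma$ from Lemma \ref{lem2} for sample size $k_i$. The mean of $c_sg-\gamma$ is at least $0$ if $a^\top\theta(Q)$ is in the top quarter of the interval. It is at most $-w$ if $a^\top\theta(Q)$ is in the bottom quarter. Average $c_sg-\gamma$ over $i\lceil\Lambda_0/w^2\rceil$ fresh groups of size $k_i$. Remove the bottom quarter if the average is at least $-w/2$, and the top quarter otherwise.

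By Hoeffding's inequality, step $i$ removes the true value with probability at most $\exp\{-i\Lambda_0/(2c_s^2)\}$. Choose $\Lambda_0$ so that these numbers sum to at most $\epsilon$. Since $16\sum_{i\ge1}i(9/16)^i<48$, the search uses at most $48m\lceil\Lambda_0/w^2\rceil$ observations for large $m$. Let $\hat t$ be the final midpoint and $\Lambda=48(\Lambda_0+1)$.
\end{proof}

\begin{lemma}\label{lem4}
Let $Z_1,\dots,Z_K$ be i.i.d.\ vectors in $\R^p$ with
\[
\sqrt K\|\E Z_1\|\le\epsilon,\qquad\|\Cov Z_1-I_p\|\le\epsilon,\qquad\|Z_1-\E Z_1\|\le\epsilon\sqrt K .
\]
Let $\bar Z$ be their average and $\cR_Z$ their EL ratio. As $\epsilon\to0$, uniformly over such arrays and over nonrandom $z$ in a bounded set,
\[
\sqrt K\bar Z\dto N(0,I_p),\qquad-2\log\cR_Z(z/\sqrt K)=\|\sqrt K\bar Z-z\|^2+o_p(1).
\]
\end{lemma}

\begin{proof}
Consider any sequence of such arrays with $\epsilon\to0$. The conditions force $K\to\infty$, and Lindeberg's theorem gives the first claim. Put $N_k=(Z_k-z/\sqrt K)/\sqrt K$. Then $\max_k\|N_k\|$ has a nonrandom bound tending to zero, and Chebyshev's inequality gives $\sum_kN_kN_k^\top=I_p+o_p(1)$. Hence, uniformly for bounded $\lambda$,
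\[
2\sum_k\log(1+\lambda^\top N_k)=2\lambda^\top(\sqrt K\bar Z-z)-\|\lambda\|^2+o_p(1).
\]
The left side is concave. So, with probability tending to one, it has an interior maximizer, and the maximum is $\|\sqrt K\bar Z-z\|^2+o_p(1)$. By Lagrange duality this maximum is $-2\log\cR_Z(z/\sqrt K)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm2}.}
Clearly (c) implies (b). Under (b), the inequality in (a) follows from Theorem \ref{thm1}. For continuity, let $L_P$ denote the limit law at $P$, and let $P^{(k)}\to P$ in $\cP_0$. Choose $n_1<n_2<\cdots$ so that the law of the scaled error at sample size $n_k$ under $P^{(k)}$ is within $1/k$ of $L_{P^{(k)}}$ in the Prokhorov metric. By \eqref{reg} these laws converge to $L_P$. Thus $L_{P^{(k)}}\to L_P$, and (a) holds.

Now assume (a). We first build a procedure that works near one point, and then let the data choose the point.

\emph{Step 1: choice of constants.}
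Fix $P\in\cP_0$ and $\epsilon\in(0,1)$. Write $V=V(P)$ and $V_\epsilon=V+\epsilon I_p$. Choose unit vectors $a_1,\dots,a_N$, including the coordinate vectors, such that every nonnegative definite $\Sigma$ satisfies
\begin{equation}\label{A4}
a_l^\top\Sigma a_l\le a_l^\top Va_l+\epsilon/2\ \text{ for all }l\quad\Longrightarrow\quad\Sigma\preceq V_\epsilon .
\end{equation}
A fine enough net will do, because the coordinate vectors bound the trace of $\Sigma$. Let $A$ be the matrix with rows $a_l^\top$. Put $s_l^2=a_l^\top Va_l+\epsilon/8$, and choose $J$ so that
\[
s_l^2\big(1+2\sqrt{2\pi/J}\big)^2\le a_l^\top Va_l+\epsilon/4\qquad\text{for all }l .
\]
Let $\Lambda=\max_l\Lambda(s_l,\epsilon/(2N))$. Below, $C$ depends on these choices but not on $w,n$ or $Q$.

Let $\Delta^{(l)}$ denote $\Delta$ for the vector $a_l$. Since $s_l>\sigma(P,a_l)$,
\[
\delta:=w+\max_l\Delta^{(l)}(s_l,w)/w\longrightarrow0\qquad\text{as }w\downarrow0 .
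\]
Take $w$ small enough that $\delta\le1$; it will be fixed in Step 3. There are $r\le\epsilon$ and $k_0$ such that $\theta$ is bounded on $B(P,r)$ and $\Delta_k^{(l)}(s_l,w,r)\le\delta w$ for all $l$ and $k\ge k_0$. Set $K_0=\lceil\Lambda/w^2\rceil$ and $K=\lceil2K_0/\epsilon\rceil$, so that $1\le w\sqrt K\le C$. Let $m$ be the largest multiple of $4^J$ with $(K+2K_0)m\le n$. For large $n$ we have $1-\epsilon\le Km/n\le1$. Let the true law be $Q\in B(P,r)$.

\emph{Step 2: block statistics.}
Apply Lemma \ref{lem3} to the first $K_0$ blocks, once for each $l$. With probability at least $1-\epsilon/2$, the resulting estimates $t_l$ satisfy $\sqrt m|t_l-a_l^\top\theta(Q)|\le w$ for all $l$. Condition on such an outcome.

Take $g_{lj},\gamma_{lj}$ from Lemma \ref{lem2} for $a_l,s_l,t_l$ and sample size $m_j=m/4^j$. For any further block, let $U_{lj}$ be the corresponding averages and put
\[
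\Theta_l=\sqrt m\,t_l+\frac1J\sum_{j=1}^J2^j(c_{s_l}U_{lj}-\gamma_{lj}),\qquad\Theta=(\Theta_1,\dots,\Theta_N)^\top .
\]
At size $m_j$ we have $u(Q)=2^{-j}\sqrt m\{a_l^\top\theta(Q)-t_l\}\in[-w,w]$. So the mean of $c_{s_l}U_{lj}-\gamma_{lj}$ is within $\delta w$ of this number. With $\Omega=\Cov\,\Theta$, this fact and Lemma \ref{lem1} give
\begin{equation}\label{A5}
\|\E\Theta-\sqrt mA\theta(Q)\|\le C\delta w,\qquad\|\Theta-\E\Theta\|\le C,\qquad\Omega_{ll}\le a_l^\top Va_l+\epsilon/4 .
\end{equation}

\emph{Step 3: combining the directions.}
Let $\hat\Omega$ be the sample covariance of $\Theta$ over the next $K_0$ blocks. Since $\E\|\hat\Omega-\Omega\|^2\le Cw^2$, for small $w$ we have $\|\hat\Omega-\Omega\|\le\sqrt w\le\epsilon/8$ with probability at least $1-\epsilon/2$. Condition also on such an outcome. Define
\[
\widetilde\Omega=\hat\Omega+\tfrac\epsilon8I_N,\qquad
W=(A^\top\widetilde\Omega^{-1}A)^{-1}A^\top\widetilde\Omega^{-1},\qquad
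\Gamma=V_\epsilon-W\hat\Omega W^\top .
\]
Then $WA=I_p$. The Gauss--Markov theorem gives
\[
a_l^\top W\widetilde\Omega W^\top a_l\le\widetilde\Omega_{ll}\le a_l^\top Va_l+\epsilon/2 .
\]
By \eqref{A4}, $W\widetilde\Omega W^\top\preceq V_\epsilon$. Hence $\|W\|\le C$ and $0\preceq\Gamma\preceq V_\epsilon$. For pilot outcomes where $\Gamma$ is not nonnegative definite, we replace it by $0$.

Let $\Theta^{(1)},\dots,\Theta^{(K)}$ come from the last $K$ blocks, and let $e_1,\dots,e_K$ be independent and uniform on $\{-1,1\}^p$. Set
\[
\hat\theta_{km}=m^{-1/2}\big(W\Theta^{(k)}+\Gamma^{1/2}e_k\big),\qquad
Z_k=V_\epsilon^{-1/2}\sqrt m\{\hat\theta_{km}-\theta(Q)\}.
\]
The random signs serve only to raise the covariance to the prescribed value. The covariance of $\sqrt m\,\hat\theta_{km}$ is $V_\epsilon+W(\Omega-\hat\Omega)W^\top$. So \eqref{A5} yields
\[
\sqrt K\|\E Z_1\|\le C\delta,\qquad\|\Cov Z_1-I_p\|\le C\sqrt w,\qquad\|Z_1-\E Z_1\|\le Cw\sqrt K .
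\]
Now fix $w$ so small that these bounds imply the conditions of Lemma \ref{lem4} with our $\epsilon$.

We have obtained a radius $r(P,\epsilon)\le\epsilon$, a threshold $n_0(P,\epsilon)$ and a procedure with the following property. For $n\ge n_0(P,\epsilon)$ and $Q\in B(P,r(P,\epsilon))$, with probability at least $1-\epsilon$, the conditional law of the $Z_k$ given the pilot blocks satisfies the conditions of Lemma \ref{lem4}.

\emph{Step 4: selecting a local procedure.}
The space $\cP_0$ is separable and metric. For each integer $i\ge2$, choose and enumerate a countable set $\mathcal C_i\subset\cP_0$ such that the balls $B(P',r(P',1/i))$, $P'\in\mathcal C_i$, cover $\cP_0$. Set aside $\lceil\sqrt n\rceil$ observations, with empirical law $\hat P$. For every $Q$ we have $\E_Q\rho(\hat P,Q)\le n^{-1/4}$. So $\rho(\hat P,Q)\le n^{-1/8}$ with probability tending to one, uniformly in $Q$.

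Call a pair $(P',i)$ with $P'\in\mathcal C_i$ \emph{available} if
\[
i\le n,\qquad n-\lceil\sqrt n\rceil\ge n_0(P',1/i),\qquad\rho(\hat P,P')+n^{-1/8}<r(P',1/i).
\]
Select the available pair $(P^*,i^*)$ with the largest $i$, breaking ties by the enumeration. Run its procedure on the remaining data. If no pair is available, use any fixed rule.

Let $P_n\to P\in\cP_0$. For each $i$, one of the chosen open balls contains $P$, and its pair is available with probability tending to one. Hence $i^*\to\infty$ in probability. Also, with probability tending to one, $P_n$ lies in the selected ball, whose radius is at most $1/i^*$. By continuity of $V$,
\[
V^*:=V(P^*)+I_p/i^*\longrightarrow V(P)\quad\text{and}\quad Km/n\longrightarrow1\qquad\text{in probability.}
\]
We may therefore apply Lemma \ref{lem4} conditionally on all pilot data. We have
\[
\sqrt n\{\widetilde\theta_n-\theta(P_n)\}=\sqrt{n/(Km)}\,(V^*)^{1/2}\sqrt K\bar Z .
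\]
By affine invariance of EL, $\cR(\vartheta_n)=\cR_Z(z/\sqrt K)$ with $z=\sqrt{Km}\,(V^*)^{-1/2}\{\vartheta_n-\theta(P_n)\}$. The choice $\vartheta_n=\theta(P_n)$ gives (c). If $V(P)$ is nonsingular, then $z$ is bounded in probability, and \eqref{quad} follows. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor1}.}
Assume (i). The argument at the start of the previous proof shows that $L_P$ is weakly continuous in $P$. So each point has a neighborhood and a number $x>0$ such that $L_P\{\|\xi\|<x\}\ge1/2$ on that neighborhood. There \eqref{conc} gives $\sigma(P,a)\le x/\Phi^{-1}(3/4)$ for all unit $a$, which is (ii). Under (ii), a partition of unity gives a continuous function $v\ge\sup_a\sigma^2(\cdot,a)$. Theorem \ref{thm2} with $V=vI_p$ then gives (iii). Finally, (iii) contains (i). \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm3}.}
Write $\alpha(S)=\sum_{i\in S}\alpha_i$ and
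\[
\eta_P=\sum_{S\in\cS}f_S(Z)\prod_{i\in S}\{Y_i-\mu_i(Z)\},\qquad v=\sum_{S\in\cS}v_S=\E_P\eta_P^2=\E_P\{f(Y)\eta_P\}.
\]
Both halves of the proof divide $[0,1]^d$ into $k$ equal cubes.

\emph{Upper bound.}
We use separate training samples for the different nuisance functions, an idea taken from \cite{Newey2018}. Let $\mathcal T$ be the family of nonempty sets outside $\cS$. Each $S\in\mathcal T$ has $|S|\ge2$ and $\alpha(S)>d/2$. Take $k\asymp n^{1-\epsilon}$, with $\epsilon\in(0,1)$ so small that $k^{-\alpha(S)/d}=o(n^{-1/2})$ for all $S\in\mathcal T$.

Set aside $D+1$ samples of size $n'=\lfloor n/\log n\rfloor$. From the $i$th sample, let $\hat\mu_i(z)$ be $k/n'$ times the sum of the responses $Y_i$ whose covariates lie in the cube of $z$. Its mean is the cube average $\bar\mu_i(z)$, and its variance is at most $k/n'$. From the last sample compute all $D$ such histograms, clip them to $[-1,1]$, and substitute them for $\mu$ to obtain bounded estimates $\hat f_S$. Let $T_n$ be $\int\hat f_\emptyset\,dz$ plus the average, over the remaining observations, of
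\begin{equation}\label{A6}
f(Y)-\hat f_\emptyset(Z)-\sum_{S\in\mathcal T}\hat f_S(Z)\prod_{i\in S}\{Y_i-\hat\mu_i(Z)\}.
\end{equation}

Under any $Q\in\cP$, with regression functions $\mu_i$, the conditional bias given the training data is $-\sum_{S\in\mathcal T}\int\hat f_S\prod_{i\in S}(\mu_i-\hat\mu_i)\,dz$. Expand each product using $\mu_i-\hat\mu_i=(\mu_i-\bar\mu_i)+(\bar\mu_i-\hat\mu_i)$. The term with no factor $\bar\mu_i-\hat\mu_i$ is $O(k^{-\alpha(S)/d})=o(n^{-1/2})$. For the other terms, note that
\[
\E\Big\{\int b\,(\bar\mu_i-\hat\mu_i)\,dz\Big\}^2\le\frac1{n'}\,\E\int b^2\,dz
\]
whenever $b$ is independent of the $i$th sample. As $|S|\ge2$, each such term has second moment $O\{(k/n'+k^{-2\min_i\alpha_i/d})/n'\}=o(1/n)$. The conditional bias is thus $o_p(n^{-1/2})$, uniformly in $Q$.

By independence of the training samples, the $L^2(Q)$ distance between \eqref{A6} and $\eta_Q$ also tends to zero in probability, uniformly in $Q$. If $P_n\to P$, the regression functions converge uniformly by the Arzel\`a--Ascoli theorem, so $\E_{P_n}\eta_{P_n}^2\to v$. Hence $T_n$ is uniformly regular with limit $N(0,v)$. Theorem \ref{thm1} gives $\sigma^2(P)\le v$.

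\emph{Lower bound.}
Assume $v>0$ and fix $s<\sqrt v$. We use random bumps, as in \cite{Birge1995} and \cite{Robins2009}, with dependent signs. Fix a small $\delta\in(0,1)$ and a large $R\ge1$, and take $k$ with $Rn\le k\le2Rn$, which is possible for large $n$. Constants $C$ below depend only on $f$, $D$ and $P$.

For $S\in\cS$, choose a Lipschitz function $b_S$ uniformly within $\delta$ of $f_S\prod_{i\in S}(1-\mu_i^2)$. Choose a Lipschitz $\chi:[0,1]^d\to[0,1]$ that vanishes on the boundary and equals one outside a set of measure $\delta^2$. Let $\chi_k$ be a rescaled copy of $\chi$ on each cube. Write $z_j$ for the center of cube $j$, and put $\cS'=\{S\in\cS:|S|\ge2\}$. For $\tau\ge0$ and $z$ in cube $j$, define
\[
\mu_i^*(z)=\mu_i(z)+\tau b_{\{i\}}(z)+r_i\chi_k(z)\sum_{S\in\cS':\,i\in S}\varepsilon_{Sij},\qquad r_i=\kappa k^{-\alpha_i/d}.
\]
The sign vectors $(\varepsilon_{Sij})_{i\in S}$ are independent over $(S,j)$, with probabilities
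\[
2^{-|S|}\Big(1+\lambda_{Sj}\prod_{i\in S}\varepsilon_{Sij}\Big),\qquad\lambda_{Sj}=\frac{\tau b_S(z_j)}{\prod_{i\in S}r_i}.
\]
Let $\nu_0$ be the resulting prior for $\tau=0$, and $\nu_1$ the one for $\tau=w/(v\sqrt n)$. From now on $\tau$ has the second value.

Since $P$ is interior, we can fix $\kappa\in(0,1)$, depending on $\chi$, so that all these laws belong to $\cP$ for large $n$. They converge to $P$ uniformly in the signs. Since $\alpha(S)\le d/2$ on $\cS'$, we have $|\lambda_{Sj}|\le Cw\kappa^{-D}\sqrt R$. So the priors are well defined for all small $w$.

Consider first one observation. Put $\xi_i=(Y_i-\mu_i)/(1-\mu_i^2)$. Given the signs, the density with respect to $P$ is $\prod_i\{1+\xi_i(\mu_i^*-\mu_i)\}$. A product of signs over a nonempty proper subset of $S$ has mean zero, and the product over all of $S$ has mean $\lambda_{Sj}$. Hence $M^1_{\nu_0}=P$, while $Q_n=M^1_{\nu_1}$ has density $1+\tau h_n+O(\tau^2)$, where on cube $j$
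\[
h_n=\sum_ib_{\{i\}}\xi_i+\sum_{S\in\cS'}b_S(z_j)\chi_k^{|S|}\prod_{i\in S}\xi_i .
\]
The $h_n$ are uniformly bounded, and $\limsup_n\|h_n-\eta_P\|_{L^2(P)}\le C\delta$.

The prior means of $\theta$ are $\theta(P)$ and $\theta(P)+\tau\E_P(fh_n)+O(\tau^2)$. The cubes contribute independently to $\theta$, so both prior variances are $O(\max_ir_i^2/k)=o(1/n)$. Taking $t=\theta(P)$ in \eqref{gain}, we obtain
\begin{equation}\label{A7}
\liminf_nG\ge w(1-C\delta).
\end{equation}

It remains to bound the distance between the mixtures. The covariates have the same law under both. Given the covariates, responses in different cubes are independent. We bound the conditional distance by the sum of two contributions, and then average over the covariates.

The cubes with one observation contribute at most $\TV(P^{\otimes n},Q_n^{\otimes n})$. Along any subsequence with $\tau\sqrt n\|h_n\|_2\to x$, the log-likelihood ratio of these product laws tends to $N(-x^2/2,x^2)$ under $P$. Their distance therefore tends to $2\Phi(x/2)-1\le x/\sqrt{2\pi}$, and $x\le w(v^{-1/2}+C\delta)$.

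Next take a cube with $N\ge2$ observations. Given the signs, the probability of a response pattern is a product of $D$ factors in $[4^{-N},1]$. The $i$th factor depends only on $\mu_i^*$, and is $N$-Lipschitz in it for the supremum norm. Pass from $\nu_0$ to $\nu_1$ by changing the laws of the sign vectors one at a time, and then adding the shifts $\tau b_{\{i\}}$. The change for $S$ equals $\lambda_{Sj}$ times the mean of the pattern probability multiplied by $\prod_{i\in S}\varepsilon_{Sij}$, with these signs uniform. Averaging over each of them separately bounds this change by $|\lambda_{Sj}|\prod_{i\in S}(Nr_i)\le C\tau N^D$. The shifts change the probability by at most $C\tau N$. So the chi-square divergence for this cube, and hence its Kullback--Leibler divergence, is at most $\tau^2C^N$.

A given cube has $N$ observations with probability at most $(n/k)^N/N!$. The expected total divergence from these cubes is thus at most
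\[
k\tau^2\sum_{N\ge2}\frac{(Cn/k)^N}{N!}\le\frac{C\tau^2n^2}k\le\frac{Cw^2}R .
\]
By Pinsker's and Jensen's inequalities, they contribute at most $Cw/\sqrt R$ to the distance. Together with \eqref{A7}, this gives, for all small $w$,
\[
\Delta(s,w)\ge w\Big(1-\frac s{\sqrt v}-C\delta-\frac C{\sqrt R}\Big).
\]
The bracket is positive for small $\delta$ and large $R$. So $\Delta(s,w)$ is not $o(w)$ for any $s<\sqrt v$, and $\sigma^2(P)\ge v$. \qed

\end{document}
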